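# A Short Proof of the Loss Bound for Spectral Series Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izbicki and Lee (2016) bound the loss of a conditional density estimator built from estimated kernel eigenfunctions. We derive their bound from two variance computations and one deterministic inequality. The argument never compares an estimated eigenfunction with a true one, and it shows that the eigengap term of the bound can be deleted. We also treat the diffusion basis, under explicit conditions on the kernel and the cutoff.

## 1 Introduction

The spectral series estimator expands a conditional density $f(z|x)$ in $I$ fixed functions of $z$ and $J$ estimated eigenfunctions of a kernel operator in $x$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of this operator, and let $\Delta_J=\min_{j\le J}(\lambda_j-\lambda_{j+1})$. With $n$ observations for the coefficients and $m$ for the basis, Theorem 1 in the appendix of Izbicki and Lee (2016) states that

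$$L(\hat f_{I,J},f)=IJ\left[O_P\Big(\frac1n\Big)+O_P\Big(\frac1{\lambda_J\Delta_J^2m}\Big)\right]+c_K\,O(\lambda_J)+O\Big(\frac1{I^{2\beta}}\Big).\tag{1}$$

Here $c_K$ and $\beta$ measure smoothness in $x$ and in $z$, and the exponent $2\beta$ is that of their bias bound (their Theorem 3). The original proof passes through thirteen lemmas and rests on the eigenfunction perturbation bounds of Sinha and Belkin (2009). Eigenspace perturbation is also the tool in recent work on regression with estimated eigenfunctions (Kim and Kim, 2026).

We instead split the target along the *estimated* eigenspace. It is then enough that the empirical and population inner products differ by at most $\lambda_J/2$ on the unit ball of the kernel's Hilbert space. The complete proof is in Sec. 3.1. Beyond basic Hilbert space theory, it uses only Markov's inequality and Weyl's inequality for eigenvalues.

The ingredients have precedents. Comparing the error of an empirical operator with the cutoff level is standard in spectral regularization (Bauer et al., 2007; Dicker et al., 2017), and Germain (2026) applies that theory to conditional densities. The variance terms in those works depend on an eigenvalue threshold or an effective dimension, so they do not in general give the term $IJ/n$ in (1). Our Lemma 2 follows the pattern of Strang's (1972) first lemma on finite elements with inexact quadrature. Green et al. (2021) emphasize, for Laplacian eigenmaps, that a series estimator can be analyzed without proving that its basis converges.

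Sec. 2 defines the estimator and Sec. 3 proves (1). Sec. 4, which is not needed for (1), concerns the companion result for the diffusion basis.

## 2 Methodology

Let $(Z_1,X_1),\dots,(Z_n,X_n)$ be i.i.d., with $Z_k\in[0,1]$ and with $X_k\sim P$ on a Euclidean set $\mathcal X$. Let $\tilde X_1,\dots,\tilde X_m$ be an i.i.d. *basis sample* from $P$, with empirical measure $P_m$. As in the original proof, the two samples are independent; Remark 1 removes this requirement. The subscripts $P$ and $m$ on norms and inner products refer to $L^2(P)$ and $L^2(P_m)$.

Fix a Mercer kernel $K$ with $K(x,x)\le\kappa$, and let $\mathcal H$ be its (separable) reproducing kernel Hilbert space. The operator $g\mapsto\int K(\cdot,y)g(y)\,dP(y)$ on $L^2(P)$ has eigenvalues $\lambda_j$ and orthonormal eigenfunctions $\psi_j$. Its counterpart on $L^2(P_m)$, the Gram matrix divided by $m$, has eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ and orthonormal eigenvectors $\hat\psi_j$. When $\hat\lambda_j>0$, the Nyström formula

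$$\hat\psi_j(x)=\hat\lambda_j^{-1}\int K(x,y)\hat\psi_j(y)\,dP_m(y)$$

extends $\hat\psi_j$ to an element of $\mathcal H$. Given an orthonormal basis $(\phi_i)$ of $L^2[0,1]$, the estimator is

$$\hat f_{I,J}(z|x)=\sum_{i\le I}\phi_i(z)\hat f_i(x),\qquad \hat f_i=\sum_{j\le J}\hat\beta_{i,j}\hat\psi_j,\qquad\hat\beta_{i,j}=\frac1n\sum_{k=1}^n\phi_i(Z_k)\hat\psi_j(X_k).$$

Its loss is $L(\hat f_{I,J},f)=\iint(\hat f_{I,J}-f)^2\,dP(x)\,dz$. The function $\hat f_i$ estimates

$$f_i(x)=\int\phi_i(z)f(z|x)\,dz=\mathbb E[\phi_i(Z)\mid X=x].$$

## 3 Bounds for the Estimator with Kernel PCA Basis

We keep the original hypotheses, except that eigenvalues may be repeated.

**Assumption 1.** $\iint f^2(z|x)\,dP(x)\,dz<\infty$.

**Assumption 2.** $M_\phi=\sup_{i,z}|\phi_i(z)|<\infty$.

**Assumption 3.** $\lambda_J>0$.

**Assumption 4** (Smoothness in $z$). For each $x$ we have $\sum_i i^{2s_x}f_i(x)^2\le c_x^2$, where $\beta=\inf_xs_x>\frac12$ and $c_\phi=\int c_x^2\,dP(x)<\infty$.

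**Assumption 5** (Smoothness in $x$). For each $z$ we have $f(z|\cdot)\in\mathcal H$, and $\int\|f(z|\cdot)\|_{\mathcal H}^2\,dz\le c_K<\infty$.

**Theorem 1.** *Under Assumptions 1–5, for all $n,m,I,J$ there are an event $\Omega$ and a random variable $N\ge0$ with*

$$\mathbb P(\Omega^c)\le\frac{4\kappa^2}{m\lambda_J^2},\qquad\mathbb E N\le\frac{2M_\phi^2IJ}{n},$$

*such that on $\Omega$ the estimator is well defined and*

$$L(\hat f_{I,J},f)\le4N+12c_K\lambda_J+c_\phi I^{-2\beta}.\tag{2}$$

*In particular, as $m\lambda_J^2\to\infty$,*

$$L(\hat f_{I,J},f)=IJ\,O_P(1/n)+c_K\,O(\lambda_J)+O(I^{-2\beta}),$$

*and hence (1) holds.*

The limit $m\lambda_J^2\to\infty$ covers every case in which (1) is informative. Indeed, let $R=IJ/(\lambda_J\Delta_J^2m)$ be the term we have deleted. Since $\Delta_J\le\lambda_J$, we have $m\lambda_J^2\ge(m/R^2)^{1/3}$. Theorem 1 therefore gives (1), as $m\to\infty$, for fixed cutoffs and for every sequence of cutoffs along which $R$ stays bounded, or is merely $o(\sqrt m)$. Some such restriction is implicit in (1), which is false for completely arbitrary sequences (Remark 2).

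For the following examples, let $\lambda_j\asymp j^{-2\alpha}$ with $\alpha>\frac12$, and put $r=2\alpha\beta/(2\alpha\beta+\alpha+\beta)>\frac13$.

**Example 1 (Supervised learning).** Let $m=n$, and take any $0<t<\frac12$ with $t\le r$. The choice $\lambda_J\asymp I^{-2\beta}\asymp n^{-t}$ gives loss $O_P(n^{-t})$. By comparison, the right side of (1) is never of smaller order than $\lambda_J+1/(n\lambda_J^3)\ge n^{-1/4}$.

**Example 2 (Semi-supervised learning).** The choice $\lambda_J\asymp I^{-2\beta}\asymp n^{-r}$ gives the known-basis rate $O_P(n^{-r})$ once $m/n^{2r}\to\infty$. Thus $m=n^2$ unlabeled points always suffice.

### 3.1 Proofs

Define operators $T$ and $\hat T$ on $\mathcal H$ by

$$\langle Tg,u\rangle_{\mathcal H}=\langle g,u\rangle_P,\qquad\langle\hat Tg,u\rangle_{\mathcal H}=\langle g,u\rangle_m.$$

If $\iota:\mathcal H\to L^2(P)$ is the natural map, then $T=\iota^*\iota$ and the kernel operator is $\iota\iota^*$. So $T$ has the nonzero eigenvalues $\lambda_j$. In the same way, $\hat T$ has the nonzero eigenvalues $\hat\lambda_j$, with eigenfunctions $\hat\psi_j$. Let $\eta=\|T-\hat T\|$ be the operator norm. By definition and by Weyl's inequality,

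$$|\langle g,u\rangle_P-\langle g,u\rangle_m|\le\eta\|g\|_{\mathcal H}\|u\|_{\mathcal H},\qquad|\hat\lambda_J-\lambda_J|\le\eta.\tag{3}$$

We take $\Omega=\{\eta\le\lambda_J/2\}$, an event that depends only on the basis sample.

**Lemma 1.** *$\mathbb E\eta^2\le\kappa^2/m$, and hence $\mathbb P(\Omega^c)\le4\kappa^2/(m\lambda_J^2)$.*

*Proof.* Let $(e_a)$ be an orthonormal basis of $\mathcal H$, so that $\sum_ae_a(x)^2=K(x,x)$. The operator norm is at most the Hilbert–Schmidt norm, so

$$\mathbb E\eta^2\le\sum_{a,b}\operatorname{Var}\langle e_a,e_b\rangle_m\le\frac1m\sum_{a,b}\mathbb E\big[e_a(X)^2e_b(X)^2\big]\le\frac{\kappa^2}m.$$

Markov's inequality gives the second claim. $\square$

**Lemma 2.** *On $\Omega$ we have $\hat\lambda_J>0$, and $\|u\|_P^2\le2\|u\|_m^2$ for all $u\in V=\operatorname{span}(\hat\psi_1,\dots,\hat\psi_J)$. Moreover, for every $g\in\mathcal H$ and all real $b_1,\dots,b_J$,*

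$$\Big\|\sum_{j\le J}b_j\hat\psi_j-g\Big\|_P^2\le4\sigma^2+12\lambda_J\|g\|_{\mathcal H}^2,\qquad\text{where }\ \sigma^2=\sum_{j\le J}\big(b_j-\langle g,\hat\psi_j\rangle_P\big)^2.$$

*Proof.* By (3), $\hat\lambda_J\ge\lambda_J/2\ge\eta$. Hence

$$\eta\|u\|_{\mathcal H}^2\le\langle\hat Tu,u\rangle_{\mathcal H}=\|u\|_m^2\qquad(u\in V),\tag{4}$$

and (3) gives $\|u\|_P^2\le2\|u\|_m^2$.

Write $g=v+w$, with $v\in V$ and $w$ orthogonal to $V$ in $\mathcal H$. Since $V$ is spanned by the top $J$ eigenfunctions of $\hat T$, the function $w$ is also orthogonal to $V$ in $L^2(P_m)$, and $\|w\|_m^2\le\hat\lambda_J\|w\|_{\mathcal H}^2$. By (3),

$$\|w\|_P^2\le(\hat\lambda_J+\eta)\|w\|_{\mathcal H}^2\le2\lambda_J\|g\|_{\mathcal H}^2.$$

The error to be bounded is $u-w$, where $u=\sum_jb_j\hat\psi_j-v\in V$ has coefficients $u_j=b_j-\langle g,\hat\psi_j\rangle_m$. By Cauchy–Schwarz, (3) and (4),

$$\|u\|_m^2=\sum_ju_j\big(b_j-\langle g,\hat\psi_j\rangle_P\big)+\langle g,u\rangle_P-\langle g,u\rangle_m\le\big(\sigma+\sqrt\eta\,\|g\|_{\mathcal H}\big)\|u\|_m.$$

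Therefore

$$\|u-w\|_P\le\sqrt2\,\|u\|_m+\|w\|_P\le\sqrt2\,\sigma+(1+\sqrt2)\sqrt{\lambda_J}\,\|g\|_{\mathcal H}.$$

Squaring finishes the proof, since $2(1+\sqrt2)^2<12$. $\square$

*Proof of Theorem 1.* Parseval's identity in $z$ and Assumption 4 give

$$L(\hat f_{I,J},f)=\sum_{i\le I}\|\hat f_i-f_i\|_P^2+\sum_{i>I}\|f_i\|_P^2\le\sum_{i\le I}\|\hat f_i-f_i\|_P^2+c_\phi I^{-2\beta}.\tag{5}$$

The $f_i$ are the Fourier coefficients of the $\mathcal H$-valued function $z\mapsto f(z|\cdot)$. Thus $f_i\in\mathcal H$ and $\sum_i\|f_i\|_{\mathcal H}^2\le c_K$, by Assumption 5 and Parseval's identity. Lemma 2, with $g=f_i$ and $b_j=\hat\beta_{i,j}$, now yields (2) for

$$N=\mathbf 1_\Omega\sum_{i\le I}\sum_{j\le J}\big(\hat\beta_{i,j}-\langle f_i,\hat\psi_j\rangle_P\big)^2.$$

Condition on a basis sample in $\Omega$. Then $\hat\beta_{i,j}$ is an average of $n$ i.i.d. terms with mean $\langle f_i,\hat\psi_j\rangle_P$ and second moment at most $M_\phi^2\|\hat\psi_j\|_P^2\le2M_\phi^2$. Hence $\mathbb EN\le2M_\phi^2IJ/n$. Lemma 1 bounds $\mathbb P(\Omega^c)$, and Markov's inequality gives $N=O_P(IJ/n)$. $\square$

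### 3.2 Remarks on the Hypotheses

**Remark 1 (Overlapping samples).** The bound (1) also holds, in the same limit, when the samples are dependent, for example when they coincide. Independence was used only to bound $N$, and we can instead use the argument of Davis and Kahan (1970).

Let $\Pi$ and $\hat\Pi$ be the orthogonal projections in $\mathcal H$ onto $\operatorname{span}(\psi_1,\dots,\psi_J)$ and $V$, and put $A=(1-\Pi)\hat\Pi$. From $A\hat T=TA+(1-\Pi)(\hat T-T)\hat\Pi$ we get $\hat\lambda_J\|A\|\le\lambda_{J+1}\|A\|+\eta$. With (3) and $\|A\|\le1$, this gives $\|A\|\le2\eta/\Delta_J$.

Let $\xi_i=n^{-1}\sum_k\phi_i(Z_k)K(\cdot,X_k)-Tf_i$. This is a centered average, so $\mathbb E\|\xi_i\|_{\mathcal H}^2\le\kappa M_\phi^2/n$ and $\mathbb E\langle\xi_i,\psi_j\rangle_{\mathcal H}^2\le M_\phi^2/n$. On $\Omega$, any $v\in V$ with $\|v\|_m=1$ satisfies

$$v=\sum_{j\le J}\langle v,\psi_j\rangle_P\,\psi_j+Av,\qquad\|v\|_P^2\le2,\qquad\|v\|_{\mathcal H}^2\le2/\lambda_J.$$

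Taking suprema over such $v$, we obtain on $\Omega$

$$N=\sum_{i\le I}\sup_v\langle\xi_i,v\rangle_{\mathcal H}^2\le4\sum_{i\le I,\,j\le J}\langle\xi_i,\psi_j\rangle_{\mathcal H}^2+\frac{16\eta^2}{\lambda_J\Delta_J^2}\sum_{i\le I}\|\xi_i\|_{\mathcal H}^2=O_P\Big(\frac{IJ}n\Big)+O_P\Big(\frac I{nm\lambda_J\Delta_J^2}\Big).$$

Inserting this in (2) gives (1).

**Remark 2 (The growth of $J$ must be restricted).** Let $X=(q,s,t)$ have independent components, where $\mathbb P(q=k)=2^{-k}$ for $k\ge1$ and $s,t$ are uniform signs. For $a_0=0$ and numbers $a_k\in(0,\frac12]$, set

$$e_0=1,\qquad e_k=s\mathbf 1\{q=k\}+a_{k-1}t\mathbf 1\{q=k-1\},\qquad K(x,y)=\sum_{k\ge0}e_k(x)e_k(y).$$

The $e_k$ are orthogonal in $L^2(P)$, so the eigenvalues are $1$ and $2^{-k}(1+2a_{k-1}^2)$. Thus $\lambda_J$ and $\Delta_J$ have positive lower bounds that do not depend on $(a_k)$. Take $f\equiv1$, $\phi_1\equiv1$, $I=1$, $J=k+2$ and $n=m=32\cdot2^k$.

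With probability at least $4^{-64}$, neither sample has a point with $q>k$. Given this, a union bound shows that, with probability at least $\frac12$, the basis sample contains all $4k$ points with $q\le k$ and the labeled sample has a point with $q=k$. Let $E$ be the event that all this happens.

On $E$, the estimator is the element $\hat f$ of $V=\operatorname{span}(e_0,\dots,e_k,e_{k+1}/a_k)$ that solves $\langle\hat f,v\rangle_m=n^{-1}\sum_lv(X_l)$ for all $v\in V$. In the displayed basis this linear system does not involve $a_k,a_{k+1},\dots$, so neither does the last coordinate $U$ of $\hat f$.

Flipping $t$ at the first labeled point with $q=k$ changes only the last right-hand side of the system. This changes $U$, because the inverse Gram matrix has positive diagonal. Since $U$ takes finitely many values, there is a $u_k>0$, depending only on $a_1,\dots,a_{k-1}$, with $\mathbb P(|U|\ge u_k\mid E)\ge\frac12$.

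So, with probability bounded away from zero, the loss is at least $2^{-k-1}u_k^2/a_k^2$. Choosing the $a_k$ recursively, small enough, violates (1) along this sequence.

## 4 Bounds for the Estimator with Diffusion Basis

Theorem 4 in the appendix of Izbicki and Lee (2016) concerns a normalized kernel whose bandwidth $\varepsilon$ tends to zero. Expanding in the estimated basis works here as well.

Let $d$ be the dimension of $\mathcal X$. Put $h=\sqrt\varepsilon$, $K_\varepsilon(x,y)=h^{-d}G(|x-y|/h)$ and $\hat p(x)=\int K_\varepsilon(x,y)\,dP_m(y)$. Take $\tau=1$ for the bias-corrected kernel or $\tau=0$ for the uncorrected one, and define

$$W(x,y)=\frac{c\,K_\varepsilon(x,y)}{(\hat p(x)\hat p(y))^\tau},\qquad\hat s(x)=\int W(x,y)\,dP_m(y),\qquad Qv(x)=\frac1{\hat s(x)}\int W(x,y)v(y)\,dP_m(y),$$

where $c$ makes $\int\hat s\,dP_m=1$. The subscript $*$ refers to $L^2(\hat s\,dP_m)$. On this space $Q$ is self-adjoint, with eigenvalues $1=\hat\lambda_0\ge\hat\lambda_1\ge\dots$ and orthonormal eigenvectors $\hat\psi_j$. These extend to $\mathcal X$ by $\hat\psi_j=Q\hat\psi_j/\hat\lambda_j$. The estimator now uses the indices $0\le j\le J$ and the coefficients

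$$\hat\beta_{i,j}=\frac1n\sum_k\phi_i(Z_k)\hat s(X_k)\hat\psi_j(X_k).$$

The two samples are again independent. We assume:

**(RC1)** $\mathcal X$ is a compact connected smooth $d$-dimensional Euclidean submanifold, possibly with smooth boundary. The density of $P$ with respect to volume lies between two positive constants.

**(RC2)** $K_\varepsilon$ is positive semidefinite, $\inf_{[0,1]}G>0$, and $0\le G(t)\le C(1+t)^{-d-3}$.

**(RC3)** $1\le J\le c_0\varepsilon^{-d/2}$, for a small constant $c_0>0$ depending on $\mathcal X$, $P$ and $G$.

**Assumption 5′** (Smoothness in $x$). $f(z|\cdot)\in H^1(\mathcal X)$ for each $z$, and $\mathcal J(f)=\iint|\nabla_xf(z|x)|^2\,dP(x)\,dz<\infty$.

These conditions are not literally the original ones. The original conditions include a positive lower bound on the kernel that is uniform in $\varepsilon$, which as printed excludes the Gaussian kernel, and hypotheses on the estimated eigenfunctions and operators. Our (RC2) admits the Gaussian. Condition (RC3) holds for fixed $J$, and for the tuning that Izbicki and Lee recommend when $m=n$. They also define $\mathcal J(f)$ with a smoothed version of $P$, which changes it only by a bounded factor.

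Let $0=\nu_0^2<\nu_1^2\le\dots$ be the eigenvalues of the (Neumann) Laplace–Beltrami operator of $\mathcal X$.

**Theorem 2.** *Suppose that Assumptions 1, 2, 4, 5′ and (RC1)–(RC3) hold. If $\varepsilon\to0$ and $m\varepsilon^{d/2}/\log(1/\varepsilon)\to\infty$, then*

$$L(\hat f_{I,J},f)=O\Big(\frac{\mathcal J(f)}{\nu_{J+1}^2}\Big)+O\Big(\frac1{I^{2\beta}}\Big)+IJ\,O_P\Big(\frac1n\Big)+O_P\Big(\frac1{m\varepsilon^{d/2}}\Big).$$

The original bound takes $m=n$. Its last term is larger by the factor $IJ\log(1/\varepsilon)/(\varepsilon\Delta_J^2)$, where now $\Delta_J=\min_{0\le j\le J}(\nu_{j+1}^2-\nu_j^2)\le\nu_1^2$.

### 4.1 Proofs

Constants in $\lesssim$ and $\asymp$ depend only on $\mathcal X$, $P$ and $G$. We use three standard consequences of (RC1).

- Euclidean balls satisfy $P(B(x,r))\asymp r^d$ for $x\in\mathcal X$ and $r\le\operatorname{diam}\mathcal X$.
- Weyl's law holds: $\nu_j^2\asymp j^{2/d}$ for $j\ge1$.
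- For each $g\in H^1(\mathcal X)$ there is a $D_g\ge0$ with $\|D_g\|_P\lesssim\|\nabla g\|_P$ such that $|g(x)-g(y)|\le|x-y|(D_g(x)+D_g(y))$ for all $x,y$ outside a null set. This is Theorem 1 of Hajłasz (1996), transferred to $\mathcal X$ by charts and the Poincaré inequality.

The Voronoi cells of a maximal $h/8$-separated subset of $\mathcal X$ have diameter at most $h/4$ and mass $\asymp h^d$. Let $\Omega'$ be the event that each cell has $P_m$-mass within a factor 2 of its $P$-mass. Chernoff's bound gives $\mathbb P(\Omega')\ge1-Ch^{-d}e^{-mh^d/C}\to1$.

On $\Omega'$, both $\mu=P$ and $\mu=P_m$ satisfy $\mu(B(x,h/4))\gtrsim h^d$, and $\mu(B(x,r))\lesssim r^d$ for $r\ge h/4$. Summing over dyadic shells gives, uniformly in $x$,

$$\int K_\varepsilon(x,y)\,d\mu(y)\asymp1,\qquad\int|x-y|^2K_\varepsilon(x,y)\,d\mu(y)\lesssim h^2.\tag{6}$$

Hence $\hat p\asymp c\asymp\hat s\asymp1$ and $W\asymp K_\varepsilon$. Jensen's inequality then gives $\|Qv\|_P\lesssim\|v\|_*$. Weyl's law and (RC3) give $h^2\nu_{J+1}^2\lesssim1$. We write

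$$\mathcal D(v)=\langle v,v-Qv\rangle_*=\frac12\iint W(x,y)(v(x)-v(y))^2\,dP_m(x)\,dP_m(y).$$

**Lemma 3.** *On $\Omega'$, $\hat\lambda_J\gtrsim1$ and $1-\hat\lambda_{J+1}\gtrsim h^2\nu_{J+1}^2$.*

*Proof.* Since $W\lesssim h^{-d}$, we have $\operatorname{tr}Q\lesssim h^{-d}$. Since $W\gtrsim h^{-d}$ when $|x-y|\le h$, we have $\operatorname{tr}Q^2\asymp\iint W^2\,dP_m\,dP_m\gtrsim h^{-d}$. The eigenvalues lie in $[0,1]$, so $\operatorname{tr}Q^2\le J+\hat\lambda_J\operatorname{tr}Q$. The first claim follows if $c_0$ is small.

For the second claim we interpolate, as in Burago et al. (2014). Let $\theta(x,y)=(1-2|x-y|/h)_+$ and $B_x=B(x,h/2)$. For a function $v$ on the basis sample, put

$$u(x)=\frac{\int\theta(x,y)v(y)\,dP_m(y)}{\int\theta(x,y)\,dP_m(y)},\qquad\omega(x)=h^{-d}\int_{B_x}(v(y)-u(x))^2\,dP_m(y).$$

The denominator is $\asymp h^d$, so Jensen's inequality gives

$$\omega(x)\lesssim h^{-2d}\iint_{B_x\times B_x}(v(y)-v(y'))^2\,dP_m(y)\,dP_m(y').$$

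Integrating in $x$ yields $\int\omega\,dP\lesssim\mathcal D(v)$. Almost everywhere,

$$\nabla u(x)=\frac{\int\nabla_x\theta(x,y)(v(y)-u(x))\,dP_m(y)}{\int\theta(x,y)\,dP_m(y)},$$

so $h^2|\nabla u|^2\lesssim\omega$. We also have $h^{-d}\int_{B_x}v^2\,dP_m\lesssim u(x)^2+\omega(x)$. Integrating these two inequalities gives

$$h^2\|\nabla u\|_P^2\lesssim\mathcal D(v),\qquad\|v\|_*^2\lesssim\|u\|_P^2+\mathcal D(v).$$

By counting dimensions, choose $v\in\operatorname{span}(\hat\psi_0,\dots,\hat\psi_{J+1})$ with $\|v\|_*=1$ such that $u$ is orthogonal, for the volume measure, to the first $J+1$ Laplace eigenfunctions. Then $\|u\|_P^2\lesssim\|\nabla u\|_P^2/\nu_{J+1}^2$, and so

$$1\lesssim\frac{\mathcal D(v)}{h^2\nu_{J+1}^2}\le\frac{1-\hat\lambda_{J+1}}{h^2\nu_{J+1}^2}.\qquad\square$$

The next lemma takes the place of Lemma 2. Its treatment of the high frequencies is that of Green et al. (2021). Define

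$$\mathcal E(g)=\iint K_\varepsilon(x,y)(g(x)-g(y))^2\,d(P+P_m)(x)\,dP_m(y),\qquad\rho(y)=\int W(x,y)\,d(P-P_m)(x).$$

**Lemma 4.** *On $\Omega'$, for every square-integrable function $g$ on $\mathcal X$ and all real $b_0,\dots,b_J$,*

$$\Big\|\sum_{j\le J}b_j\hat\psi_j-g\Big\|_P^2\lesssim\sigma^2+\frac{\mathcal E(g)}{h^2\nu_{J+1}^2}+\|\rho g\|_m^2,\qquad\text{where }\ \sigma^2=\sum_{j\le J}\big(b_j-\langle g,\hat s\hat\psi_j\rangle_P\big)^2.$$

*Proof.* The series on the left equals $Qv$, with $v=\sum_{j\le J}b_j\hat\psi_j/\hat\lambda_j$. Jensen's inequality gives $\|Qg-g\|_P^2\lesssim\mathcal E(g)$, so it suffices to bound $\|v-g\|_*^2$.

Let $g_j=\langle g,\hat\psi_j\rangle_*$ and $\bar g(y)=\hat s(y)^{-1}\int W(x,y)g(x)\,dP(x)$. By Fubini's theorem, $\langle g,\hat s\hat\psi_j\rangle_P=\langle\bar g,\hat\psi_j\rangle_*/\hat\lambda_j$. For $j\le J$, the $j$th coefficient of $v-g$ is therefore

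$$\hat\lambda_j^{-1}\big(b_j-\langle g,\hat s\hat\psi_j\rangle_P\big)+\hat\lambda_j^{-2}\langle\bar g-g,\hat\psi_j\rangle_*+(\hat\lambda_j^{-2}-1)g_j.$$

For $j>J$ it is $-g_j$. Since $\sum_j(1-\hat\lambda_j)g_j^2=\mathcal D(g)\lesssim\mathcal E(g)$, Lemma 3 gives

$$\|v-g\|_*^2\lesssim\sigma^2+\|\bar g-g\|_*^2+\mathcal E(g)/(h^2\nu_{J+1}^2).$$

Finally,

$$\hat s(y)(\bar g-g)(y)=\int W(x,y)(g(x)-g(y))\,dP(x)+\rho(y)g(y),$$

so $\|\bar g-g\|_*^2\lesssim\mathcal E(g)+\|\rho g\|_m^2$. $\square$

*Proof of Theorem 2.* Apply Lemma 4 in (5), with $g=f_i$ and $b_j=\hat\beta_{i,j}$. We bound the three resulting sums.

First, given a basis sample in $\Omega'$, the coefficient $\hat\beta_{i,j}$ has mean $\langle f_i,\hat s\hat\psi_j\rangle_P$. Its variance is $\lesssim M_\phi^2/n$, because $\|\hat\psi_j\|_P=\|Q\hat\psi_j\|_P/\hat\lambda_j\lesssim1$. The terms $\sigma^2$ thus sum to $O_P(IJ/n)$.

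Second, the fixed function $F=\sum_{i\ge1}D_{f_i}^2$ has $\int F\,dP\lesssim\sum_i\|\nabla f_i\|_P^2=\mathcal J(f)$. On $\Omega'$, Hajłasz's inequality and (6) give

$$\sum_i\mathcal E(f_i)\lesssim h^2\int F\,d(P+P_m)$$

almost surely. By the law of large numbers, this is $\lesssim h^2\mathcal J(f)$ with probability tending to one.

Third, let $p(x)=\int K_\varepsilon(x,y)\,dP(y)\asymp1$ and $\zeta_\tau(y)=\int K_\varepsilon(x,y)p(x)^{-\tau}\,d(P_m-P)(x)$, so that $\zeta_0=\hat p-p$. On $\Omega'$ we have $|\hat p^{-\tau}-p^{-\tau}|\lesssim|\zeta_0|$, and hence

$$\rho(y)^2\lesssim\zeta_\tau(y)^2+\int K_\varepsilon(x,y)\zeta_0(x)^2\,d(P+P_m)(x).$$

At any fixed point, $\zeta_0$ and $\zeta_\tau$ are averages of independent centered terms whose size and variance are $\lesssim h^{-d}$. Their mean squares are therefore $\lesssim1/(mh^d)$. This remains true conditionally on any two sample points, since those points contribute $O(1/(mh^d))$ to the average.

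Set $y=\tilde X_l$ and condition on this point, and also on $x$ in the $P_m$-integral. This gives $\mathbb E[\mathbf 1_{\Omega'}\rho(\tilde X_l)^2\mid\tilde X_l]\lesssim1/(mh^d)$. Consequently

$$\mathbb E\Big[\mathbf 1_{\Omega'}\sum_i\|\rho f_i\|_m^2\Big]\lesssim\frac1{mh^d}\iint f^2(z|x)\,dP(x)\,dz,$$

and Markov's inequality completes the proof. $\square$
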